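# Lower Bounds for a Cyclic Algorithm for the Split Common Fixed Point Problem: the Cost of Dropping Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cui (Math. Model. Anal., 18(4):537–542, 2013) proved that the cyclic algorithm for the split common fixed point problem converges weakly with no continuity hypothesis. We show that if one wants small residuals, or norm convergence under a joint error bound, then uniform continuity on bounded sets can be dropped for one of the mappings but not for two. We then bound the number of iterations in terms of the moduli of continuity of the mappings, their positions in the two cycles and the error bound. We prove a matching lower bound in infinite dimensions, for moduli above a fixed linear function and error bounds below one. The bounds agree up to constant factors in their values and arguments, and the constants do not depend on the cycle lengths. For Hölder data the optimal exponent is already attained in the plane.

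**Keywords:** split common fixed point problem, demicontractive mapping, modulus of continuity, error bound, lower bound.

**AMS Subject Classification:** 47J25; 49J53; 65K10.

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear mapping between real Hilbert spaces. Given $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$, the *split common fixed point problem* (SCFP) asks for a point of

$$\mathcal S=\Big\{x\in\bigcap_{i=1}^p \mathrm{Fix}(U_i):\ Ax\in\bigcap_{j=1}^s\mathrm{Fix}(T_j)\Big\}. \tag{1.1}$$

Censor and Segal [7] studied it for directed mappings, and Moudafi [12] for two demicontractive mappings. For general $p$ and $s$, Tang, Peng and Liu [13] introduced the iteration

$$\begin{cases}u_n=x_n-\gamma A^*(I-T_{\mathrm j(n)})Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{\mathrm i(n)}u_n,\end{cases}\tag{1.2}$$

with $\mathrm i(n)=n \bmod p+1$ and $\mathrm j(n)=n\bmod s+1$. They proved weak convergence for continuous demicontractive mappings satisfying the demiclosedness principle. Wang and Cui [14] showed that continuity is superfluous in that theorem.

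To stop the algorithm one needs an iterate with a small *residual*

$$\rho(x)=\max\Big\{\max_i\|x-U_ix\|,\ \max_j\|Ax-T_jAx\|\Big\}.$$

To obtain norm convergence and a rate, a natural hypothesis is a *joint error bound*

$$\rho(x)\ge\varphi\big(\mathrm{dist}(x,\mathcal S)\big),\quad \forall x\notin\mathcal S, \tag{1.3}$$

where $\varphi:(0,\infty)\to(0,\infty)$ is nondecreasing.

For common fixed points of averaged mappings, rates were obtained by Bauschke, Noll and Phan [2] and by Borwein, Li and Tam [4]. Liu and Lourenço [11] treat joint bounds of type (1.3), again for averaged mappings, and express the rate through an integral, as we do. Cegielski, Reich and Zalas [5, 6] obtain norm and linear convergence without continuity. However, they assume regularity of each mapping separately and of the family of fixed point sets.

In this paper we determine how much continuity (1.2) needs for these stronger conclusions. One mapping may be discontinuous (Theorem 1). On the other hand, two locally Lipschitz mappings can keep the residual away from zero forever, even under a linear error bound (Theorem 3).

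Theorems 2 and 4 cover the range between these cases. For an explicit function $\mathcal E$, given by (2.3), the worst-case number of steps needed to reduce the distance to $\mathcal S$ from $1$ to $\eta$ is

$$\int_\eta^1\frac{r\,dr}{\mathcal E(\varphi(r))},$$

up to constant factors in front of the integral, of $\eta$ and of $\varphi$. The constants depend only on the demicontractivity and step size parameters. The lower bound is proved in $L^2(\mathbb R)$, for moduli at least $L_0r$ and for $\varphi(r)\le c_0r$, where $L_0$ and $c_0$ are constants of the same kind. It concerns demicontractive mappings, and we do not claim it for the subclass of averaged mappings.

For fixed $p$ and $s$, the rate is thus governed by the *second worst* modulus of continuity. Its dependence on $p$ and $s$ involves their greatest common divisor: replacing $s=p$ by $s=p-1$ can multiply the worst-case cost by a factor of order $p/\log p$ (Corollary 2).

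Our examples follow slowly shrinking spirals. The use of such orbits to defeat norm convergence goes back to Genel and Lindenstrauss [9] and Hundal [10]; see also [3]. Here the speed along the spiral is adapted to the two cycles. Each mapping has a small displacement wherever it is called, while some other mapping has a large one there.

## 2 Preliminary and Notation

We write $\rightharpoonup$ for weak convergence. A mapping $W$ with a fixed point is *$\tau$-demicontractive*, $\tau<1$, if

$$\langle x-z,x-Wx\rangle\ge\frac{1-\tau}{2}\|x-Wx\|^2,\quad\forall x,\ \forall z\in\mathrm{Fix}(W). \tag{2.1}$$

Its fixed point set is then closed and convex. We call $I-W$ *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Wy_n\to0$ imply $y=Wy$.

**Parameters.** After rescaling the norm of $H_2$, we suppose $\|A\|\le1$. Fix $\nu,\tau<1$, $\gamma\in(0,1-\tau)$, $\alpha>0$ and any sequence $\{\alpha_n\}\subseteq[\alpha,1-\nu-\alpha]$. Put

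$$\lambda=\min\{\gamma,\alpha\},\quad \Lambda=\max\{1,1-\nu,1-\tau\},\quad K=16\Lambda/\lambda,\quad L_0=4+64/\lambda .$$

Unless stated otherwise, $c$, $c_0$ and $C$ are positive constants depending only on $\nu,\tau,\gamma,\alpha$.

**Half-steps.** Put $z_{2n}=x_n$, $z_{2n+1}=u_n$, $\lambda_{2n}=\gamma$ and $\lambda_{2n+1}=\alpha_n$, so that $\lambda\le\lambda_t\le\Lambda$. Let $\mathcal U$ and $\mathcal T$ be disjoint copies of $\{1,\dots,p\}$ and $\{1,\dots,s\}$. The letter $i$ denotes an element of $\mathcal U$, $j$ an element of $\mathcal T$, and $k$ an element of either. Write

$$W_i=U_i,\quad \rho_i(x)=\|x-U_ix\|,\quad O_i=2i-1+2p\mathbb Z,$$
$$W_j=T_j,\quad \rho_j(x)=\|Ax-T_jAx\|,\quad O_j=2j-2+2s\mathbb Z .$$

The sets $O_k$ partition $\mathbb Z$. Define $k(t)$ by $t\in O_{k(t)}$. The passage from $z_t$ to $z_{t+1}$ then uses $W_{k(t)}$.

Let $M=\mathrm{lcm}(p,s)$ and $g=\gcd(p,s)$. We assume $p\ge s$. If $p<s$, interchange $(p,\mathcal U)$ with $(s,\mathcal T)$ in (2.2) and (2.3); the theorems hold with the same proofs.

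**Moduli.** A *finite modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. It is increasing and subadditive, and its inverse is convex. We also allow the *infinite modulus*, equal to $0$ at $0$ and to $\infty$ elsewhere, and put $\omega^{-1}=0$ in that case. A mapping $F$ has modulus $\omega$ if $\|Fx-Fy\|\le\omega(\|x-y\|)$ for all $x,y$. Thus the infinite modulus imposes no restriction.

Suppose that moduli $\omega_k$ are given, at most one of them infinite. For $\varepsilon>0$ let $\delta_k=\omega_k^{-1}(\varepsilon)$ and $\Delta_{kk'}=\max\{\delta_k,\delta_{k'}\}$. With $\min\emptyset=\infty$, put

$$c_U=\min_{i\ne i'}\frac{\Delta_{ii'}^2}{\mathrm{dist}(O_i,O_{i'})},\qquad c_T=\min_{j\ne j'}\frac{\Delta_{jj'}^2}{\mathrm{dist}(O_j,O_{j'})},$$

$$\beta_{ij}=\min\Big\{c_U,\ \frac ps\,c_T,\ c_T+\Delta_{ij}\sqrt{c_T/s}\Big\},\qquad D_{ij}=(O_i-O_j)\cap(-s,s]. \tag{2.2}$$

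The function that governs the algorithm is

$$\mathcal E(\varepsilon)=\min_{i,j}\ \frac1M\sum_{d\in D_{ij}}\min\Big\{\frac{\Delta_{ij}^2}{|d|},\ \beta_{ij}\Big\}. \tag{2.3}$$

Since $O_i-O_j=2(i-j)+1+2g\mathbb Z$, the set $D_{ij}$ consists of $s/g=M/p$ odd integers. For $t\in O_i$, let $d(t)$ be the element of $t-O_j$ in $(-s,s]$. Then $|d(t)|=\mathrm{dist}(t,O_j)$, and $d(t)$ runs through $D_{ij}$ as $t$ runs through $M/p$ consecutive elements of $O_i$. For $p=s$, formula (2.3) reduces to

$$\mathcal E(\varepsilon)=\frac1p\min_{k\ne k'}\frac{\Delta_{kk'}^2}{\mathrm{dist}(O_k,O_{k'})}. \tag{2.4}$$

**Lemma 1** [cf. Wang–Cui [14]]. *Let every $U_i$ be $\nu$-demicontractive, every $T_j$ be $\tau$-demicontractive, and $z\in\mathcal S$. Put $h_t=\Lambda\rho_{k(t)}(z_t)$ and $\mu=\Lambda^{-2}\min\{\gamma(1-\tau-\gamma),\alpha^2\}$. Then*

$$\|z_{t+1}-z_t\|\le h_t,\qquad \|z_{t+1}-z\|^2\le\|z_t-z\|^2-\mu h_t^2 .$$

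*Moreover, $\rho(x)\le C\,\mathrm{dist}(x,\mathcal S)$ for all $x$.*

*Proof.* The first inequality follows from $\lambda_t\le\Lambda$. Expanding the square and using (2.1), we see that $\|z_t-z\|^2$ drops by at least $\gamma(1-\tau-\gamma)\rho_{k(t)}(z_t)^2$ for $t=2n$. For $t=2n+1$ it drops by at least $\alpha_n(1-\nu-\alpha_n)\rho_{k(t)}(z_t)^2$. The last claim follows from (2.1) and the Cauchy–Schwarz inequality. □

**Lemma 2.** *The function $\mathcal E$ is nondecreasing. If $\delta_*$ is the second smallest of the numbers $\delta_k$, counted with multiplicity, then*

$$0<\delta_*^2/p^2\le\mathcal E(\varepsilon)\le\delta_*^2/s,\qquad M\mathcal E(\varepsilon)\le2\varepsilon^2 .$$

*Proof.* The expression (2.3) is nondecreasing in each $\delta_k$. Each sum in it has $M/p$ terms, all at least $\delta_*^2/p$. For a suitable pair $i,j$, all terms are at most $\delta_*^2p/s$. To see this, use $\Delta_{ij}^2/|d|$, $c_U$ or $pc_T/s$, according as the two smallest $\delta_k$ belong to different families, both to $\mathcal U$, or both to $\mathcal T$.

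If $p\ge2$, two of the sets $O_i$ are at distance at least $p/2$. Since $\delta_k\le\varepsilon$, this gives $c_U\le2\varepsilon^2/p$, and the last claim follows from $M/p\le p$. If $p=s=1$, then $\mathcal E(\varepsilon)=\delta_*^2\le\varepsilon^2$. □

The next lemma supplies the speeds for our examples. For $h:\mathbb Z\to[0,\infty)$ and $t\le t'$, write $|t-t'|_h=|t'-t|_h=\sum_{t\le l<t'}h_l$. The *energy* of a sequence is the sum of its squares.

**Lemma 3.** *For every $\varepsilon>0$ there is a nonzero $2M$-periodic $h:\mathbb Z\to[0,\infty)$, of energy at most $162M\mathcal E(\varepsilon)$ per period, with the following property. For each $t\in\mathbb Z$ there is $k\ne k(t)$ such that $|t-t'|_h\ge\delta_k$ for all $t'\in O_k$.*

*Proof.* For an integer $r\ge1$, let the *bump* $B(t,r,\Delta)$ equal $3\Delta/r$ on $[t-r,t+r)$ and $0$ elsewhere. Its energy is $18\Delta^2/r$. If $h\ge B(t,r,\Delta)$, then $|t-t'|_h\ge3\Delta$ whenever $|t-t'|\ge r$.

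When $c_U$ is finite, let $i_1,i_2$ attain it. Call $B(t',\mathrm{dist}(O_{i_1},O_{i_2}),\Delta_{i_1i_2})$ the $U$-bump at $t'\in O_{i_1}$; its energy is $18c_U$. Define $j_1,j_2$ and the $T$-bumps in the same way.

Let $i,j$ attain the minimum in (2.3), and put $\Delta=\Delta_{ij}$. For each $t\in O_i$, find the least of the following four numbers, breaking ties in the order listed, and attach the corresponding bumps to $t$.

1. For $\Delta^2/|d(t)|$, attach $B(t,|d(t)|,\Delta)$.
2. For $c_U$, attach the $U$-bumps with $|t'-t|\le4p$. There are at most $5$.
3. For $pc_T/s$, attach the $T$-bumps with $|t'-t|\le4p$. There are at most $5p/s$.
4. For $c_T+\Delta\sqrt{c_T/s}$, put $r=\lceil\max\{s,\Delta\sqrt{s/c_T}\}\rceil$. Attach $B(t,r,\Delta)$ and the $T$-bumps with $|t'-t|\le3r$. There are at most $4r/s$ of the latter.

In each case the total energy of the attached bumps is at most $162$ times the chosen number. Let $h$ be the pointwise maximum of all the bumps. It is $2M$-periodic and satisfies the energy bound.

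Suppose that the stated property fails at $t_0$. Then for every $k$ there is $t_k\in O_k$ with $|t_0-t_k|_h\le\delta_k$; for $k=k(t_0)$ take $t_k=t_0$. Moving $t_k$ towards $t_0$, we may assume $|t_0-t_k|<2p$ for $k\in\mathcal U$ and $|t_0-t_k|<2s$ for $k\in\mathcal T$. For $k\ne k'$ we have

$$|t_k-t_{k'}|_h\le2\Delta_{kk'}<3\Delta_{kk'}. \tag{2.5}$$

Consider the bumps attached to $t_i$. In case 1, inequality (2.5) fails for the pair $i,j$. In case 2 there is a $U$-bump at $t_{i_1}$, so it fails for $i_1,i_2$. In case 3 it fails likewise for $j_1,j_2$. In case 4, the bound $|t_0-t_i|_h\le\Delta$ forces $|t_0-t_i|<r$. Hence $|t_{j_1}-t_i|<r+2s\le3r$, and (2.5) again fails for $j_1,j_2$. □

We now turn sequences into orbits. Call a sequence $\{z_t\}_{t\ge0}$ in a Hilbert space $H$ *admissible* if $z_t\rightharpoonup0$, the vectors $v_t=z_t-z_{t+1}$ are nonzero, and

$$\langle v_t,z_t\rangle\ge\frac{2\Lambda}{\lambda}\|v_t\|^2,\qquad\|z_t-z_{t'}\|\ge\frac18\|v_t\|\quad(t'\ne t). \tag{2.6}$$

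**Lemma 4.** *Let $\{z_t\}$ be admissible, let $O$ be a nonempty set of nonnegative integers, and let numbers $\lambda_t\ge\lambda$ be given. Put $X=\{z_t:t\in O\}$. Let $f:H\to\mathbb R$ vanish on $X$ and satisfy $0\le f(x)\le\|x\|/\Lambda$. Assume that $\mathrm{dist}(y_n,X\cup\{0\})\to0$ whenever $\{y_n\}$ is bounded and $f(y_n)\to0$.*

*Then there is a $\nu$- and $\tau$-demicontractive mapping $W=I-F$ such that $\mathrm{Fix}(W)=\{0\}$, $F$ is demiclosed at zero, and*

$$z_{t+1}=z_t-\lambda_tFz_t\quad(t\in O),\qquad \|Fx\|\ge f(x),$$

$$\|Fx-Fy\|\le|f(x)-f(y)|+\tfrac12L_0\|x-y\|. \tag{2.7}$$

*Proof.* Put

$$Gx=\sum_{t\in O}\max\Big\{0,\,1-\frac{16\|x-z_t\|}{\|v_t\|}\Big\}\frac{v_t}{\lambda_t},\qquad Fx=Gx+f(x)\frac{x}{\|x\|},$$

where the last term is $0$ at $x=0$. By (2.6), the open balls with centres $z_t$ and radii $\|v_t\|/16$ are disjoint. Hence $G$ is $(32/\lambda)$-Lipschitz, and $Fz_t=v_t/\lambda_t$ for $t\in O$. Estimate (2.7) follows from $f(y)\le\|y\|$ and

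$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}.$$

On the ball around $z_t$ we have $\langle v_t,x\rangle\ge(2\Lambda/\lambda-1/16)\|v_t\|^2\ge(\Lambda/\lambda)\|v_t\|^2$. Thus $\langle Gx,x\rangle\ge\Lambda\|Gx\|^2$ everywhere, and

$$\langle Fx,x\rangle\ge\Lambda\|Gx\|^2+f(x)\|x\|\ge\Lambda\big(\|Gx\|^2+f(x)^2\big)\ge\frac\Lambda2\|Fx\|^2 .$$

This gives $F0=0$, $\|Fx\|\ge f(x)$, and (2.1) at $z=0$ for both $\nu$ and $\tau$.

Let $y_n\rightharpoonup y$ and $Fy_n\to0$. Then $f(y_n)\to0$ and $Gy_n\to0$. Choose $y_n'\in X\cup\{0\}$ with $y_n-y_n'\to0$. Since $G$ is Lipschitz, $Gy_n'\to0$. As $G$ does not vanish on $X$, no point of $X$ occurs infinitely often among the $y_n'$. Therefore $y_n'\rightharpoonup0$ and $y=0$. This proves demiclosedness. Applied to constant sequences, it also gives $\mathrm{Fix}(W)=\{0\}$. □

For $\sigma\in\mathbb R$, let $e(\sigma)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}\exp(-(\xi-\sigma)^2)$. Then $\langle e(\sigma),e(\sigma')\rangle=\exp(-(\sigma-\sigma')^2/2)$, and $e(\sigma)\rightharpoonup0$ as $\sigma\to\infty$.

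**Lemma 5.** *Let $0<\theta_t\le1/K$, $\theta_{t+1}\le2\theta_t$ and $\sum_{t\ge0}\theta_t=\infty$. Put*

$$\sigma_t=\sum_{l<t}\theta_l,\qquad R_t=\exp\Big(-K\sum_{l<t}\theta_l^2\Big),\qquad z_t=R_te(\sigma_t).$$

*Then $\{z_t\}$ is admissible, and*

$$\|z_t-z_{t'}\|\ge\tfrac12R_t\min\{1,|\sigma_t-\sigma_{t'}|\}. \tag{2.8}$$

*Proof.* The distance from $z_t$ to the line $\mathbb Rz_{t'}$ is $R_t\big(1-\exp(-(\sigma_t-\sigma_{t'})^2)\big)^{1/2}$, which gives (2.8). Since $e$ is $1$-Lipschitz, $\|v_t\|\le R_t(K\theta_t^2+\theta_t)\le2R_t\theta_t$. Consequently

$$\langle v_t,z_t\rangle\ge R_t(R_t-R_{t+1})\ge\tfrac12KR_t^2\theta_t^2\ge\tfrac18K\|v_t\|^2 .$$

For $t'\ne t$ we have $|\sigma_t-\sigma_{t'}|\ge\theta_t/2$. So (2.8) yields $v_t\ne0$ and the second inequality in (2.6). Finally, $\sigma_t\to\infty$ gives $z_t\rightharpoonup0$. □

## 3 Convergence Theorems

ASSUMPTION 1. Problem (1.1) satisfies the hypotheses of [14]:

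- $\mathcal S\ne\emptyset$;
- every $I-W_k$ is demiclosed at zero;
- every $U_i$ is $\nu$-demicontractive and every $T_j$ is $\tau$-demicontractive.

ASSUMPTION 2. Each $I-W_k$ has modulus $\omega_k$, at most one of these moduli is infinite, and $\mathrm{dist}(x_0,\mathcal S)\le1$.

**Theorem 1.** *Let Assumption 1 hold, and let all but at most one of the mappings be uniformly continuous on bounded sets. Then $\liminf_t\rho(z_t)=0$. If (1.3) holds as well, then $\{x_n\}$ converges in norm to some $x^*\in\mathcal S$, and $\|x_n-x^*\|\le2\,\mathrm{dist}(x_n,\mathcal S)$.*

*Proof.* By Lemma 1, $\{z_t\}$ is bounded, $z_{t+1}-z_t\to0$ and $\rho_{k(t)}(z_t)\to0$. Let $k_0$ be the exceptional index, or any index if there is none. Each $O_k$ has bounded gaps, so uniform continuity gives $\rho_k(z_t)\to0$ for $k\ne k_0$. Hence $\rho(z_t)\to0$ along $O_{k_0}$.

Under (1.3), the nonincreasing sequence $\mathrm{dist}(z_t,\mathcal S)$ therefore tends to zero. Lemma 1 gives the usual Fejér estimate $\|z_{t'}-z_t\|\le2\,\mathrm{dist}(z_t,\mathcal S)$ for $t'\ge t$ (cf. [1]), and the remaining claims follow. □

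To count half-steps, put

$$N_{\rm res}(\varepsilon)=\min\{t:\rho(z_t)<\varepsilon\},\qquad N(\eta)=\min\{t:\mathrm{dist}(z_t,\mathcal S)\le\eta\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, $N_{\rm res}(\varepsilon)\le C/\mathcal E(\varepsilon/2)$ for all $\varepsilon>0$. If (1.3) holds as well, then*

$$N(\eta)\le C\int_{\eta/4}^1\frac{r\,dr}{\mathcal E(\varphi(r)/2)},\qquad0<\eta<1. \tag{3.1}$$

*Proof.* Let $h_t$ be as in Lemma 1. Fix $\varepsilon>0$, and form the quantities in (2.2) from $\delta_k=\omega_k^{-1}(\varepsilon/2)$.

*Step 1: a large residual forces movement.* Say that $t\ge0$ is *covered by* $k$ if $k\ne k(t)$ and, for every nonnegative $t'\in O_k$, the sum $\Sigma$ of $h$ over the closed interval between $t$ and $t'$ is at least $\delta_k$.

If $\rho(z_t)\ge\varepsilon$, then $t$ is covered by some index. Indeed, let $\rho_k(z_t)\ge\varepsilon$. If $k=k(t)$, then $h_t\ge\varepsilon$ and every other index covers $t$. Otherwise $k$ covers $t$. This is trivial for an infinite modulus, and for a finite one it follows from

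$$\varepsilon\le\rho_k(z_{t'})+\omega_k(\|z_t-z_{t'}\|)\le\Sigma+\omega_k(\Sigma)\le2\omega_k(\Sigma).$$

*Step 2: energy in one window.* Let $J$ be a set of $8M$ consecutive nonnegative integers on which $\rho(z_t)\ge\varepsilon$. Let $i$ and $j$ minimize $\delta_k$ over $\mathcal U$ and over $\mathcal T$ respectively, and put $\Delta=\Delta_{ij}$, $\beta=\beta_{ij}$. Take $t\in O_i$ whose window $[t-3p,t+3p]\cap\mathbb Z$ lies in $J$, and let $E$ be the energy of $h$ on this window. We claim that

$$28E\ge\min\{\Delta^2/|d(t)|,\ \beta\}. \tag{3.2}$$

Suppose $|t'-t|\le2p$ and $t'$ is covered by $k$. By the Cauchy–Schwarz inequality, the energy on the closed interval from $t'$ to a nearest point of $O_k$ is at least $\delta_k^2/(2\,\mathrm{dist}(t',O_k))$.

If $k\in\mathcal U$, then $\delta_k\ge\delta_i$ and $\mathrm{dist}(t',O_k)\le\mathrm{dist}(t',O_i)+\mathrm{dist}(O_i,O_k)$. Considering the larger of these two summands gives (3.3) below, and (3.4) follows in the same way:

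$$\sum_{|l-t'|\le p}h_l^2\ge\frac14\min\Big\{\frac{\delta_i^2}{\mathrm{dist}(t',O_i)},\,c_U\Big\}\quad\text{if }k\in\mathcal U, \tag{3.3}$$

$$\sum_{|l-t'|\le s}h_l^2\ge\frac14\min\Big\{\frac{\delta_j^2}{\mathrm{dist}(t',O_j)},\,c_T\Big\}\quad\text{if }k\in\mathcal T. \tag{3.4}$$

A fraction with denominator zero is to be omitted. This is justified because $k\ne k(t')$.

Suppose first that $\Delta=\delta_j$. Taking $t'=t$ gives $4E\ge\min\{c_U,\Delta^2/|d(t)|,c_T\}$. In this case $c_T\ge\Delta^2/s$, so $\beta\le2c_T$, and (3.2) follows.

Now suppose that $\Delta=\delta_i$, and consider the points of $O_j\cap[t-2p,t+2p]$. There are at least $p/s$ of them. The intervals of radius $s$ around them contain no integer more than twice. Hence, if $m\ge1$ of them are covered by indices in $\mathcal T$, then (3.4) gives $8E\ge mc_T$.

If none of these points is covered by an index in $\mathcal U$, we obtain $8E\ge pc_T/s\ge\beta$. Otherwise let $r$ be the least distance from $t$ to one that is. By (3.3),

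$$4E\ge\min\{\Delta^2/r,\,c_U\}.$$

This proves (3.2) if $r=|d(t)|$ or $c_U\le\Delta^2/r$. In the remaining case, $O_j\cap(t-r,t+r)$ has at least $\max\{1,r/s-1\}\ge(1+r/s)/3$ points, all covered by indices in $\mathcal T$. Thus $24E\ge c_T(1+r/s)$, and

$$28E\ge c_T+\frac{c_Tr}{s}+\frac{\Delta^2}{r}\ge c_T+2\Delta\sqrt{c_T/s}\ge\beta .$$

*Step 3: summation.* The set $J$ contains the windows of $M/p$ consecutive points of $O_i$, and no integer lies in more than four windows. Summing (3.2) gives

$$\sum_{t\in J}h_t^2\ge M\mathcal E(\varepsilon/2)/112 .$$

Suppose that $\rho(z_t)\ge\varepsilon$ for $\ell\ge1$ consecutive values of $t$, and that the first of these iterates is within distance $R$ of $\mathcal S$. Lemma 1 yields $\ell\le8M+CR^2/\mathcal E(\varepsilon/2)$ and $\varepsilon\le CR$. Lemma 2 gives $M\le\varepsilon^2/\mathcal E(\varepsilon/2)$. Therefore

$$\ell\le CR^2/\mathcal E(\varepsilon/2). \tag{3.5}$$

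Taking $R=1$ proves the first assertion.

Under (1.3), apply (3.5) to the times at which $2^{-m-1}<\mathrm{dist}(z_t,\mathcal S)\le2^{-m}$. Their number is at most

$$\frac{C4^{-m}}{\mathcal E(\varphi(2^{-m-1})/2)}\le C\int_{2^{-m-2}}^{2^{-m-1}}\frac{r\,dr}{\mathcal E(\varphi(r)/2)} .$$

Summing over all $m\ge0$ with $2^{-m}>\eta$ gives (3.1). □

## 4 Lower Bound Theorems

All problems in this section have $H_1=H_2$, $A=I$ and $\mathcal S=\{0\}$. The parameters $\gamma$ and $\{\alpha_n\}$ are arbitrary within the ranges fixed in Section 2. We first show that Theorem 1 admits no second exception.

**Theorem 3.** *Let $k_1\ne k_2$ be any two indices. There is a problem in $L^2(\mathbb R)$ satisfying Assumption 1 in which $W_{k_1}$ and $W_{k_2}$ are locally Lipschitz, all other mappings are the identity, and*

$$\rho(x)\ge\frac{\mathrm{dist}(x,\mathcal S)}{2\Lambda},\quad\forall x,$$

*but some orbit of (1.2) satisfies $\inf_t\mathrm{dist}(z_t,\mathcal S)>0$ and $\inf_t\rho(z_t)>0$.*

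*Proof.* Half-steps that use the identity do not move the iterate. Delete them and renumber the others. Take $\{z_t\}$ from Lemma 5 with $\theta_t=1/(K(t+1))$. Then $\inf_tR_t>0$ and $z_t\rightharpoonup0$, so $\{z_t\}$ has no norm convergent subsequence.

Let $X_1$ and $X_2$ consist of the $z_t$ at which $W_{k_1}$ and $W_{k_2}$, respectively, are to be called. These sets are closed and disjoint. Hence the functions

$$f_l(x)=\frac{\|x\|}{\Lambda}\cdot\frac{\mathrm{dist}(x,X_l)}{\mathrm{dist}(x,X_1)+\mathrm{dist}(x,X_2)},\qquad l=1,2,$$

are locally Lipschitz. They satisfy the hypotheses of Lemma 4, because the denominator is bounded on bounded sets. That lemma provides locally Lipschitz mappings $W_{k_1}$ and $W_{k_2}$ with orbit $\{z_t\}$. Finally, $2\rho(x)\ge f_1(x)+f_2(x)=\|x\|/\Lambda$. □

*Remark 1.* The obstruction lies in the cyclic method, not in the problem. Let $x^+$ be the average of all $p+s$ half-steps taken from the same point $x$. Convexity and the proof of Lemma 1 give $\|x^+\|^2\le\|x\|^2-\mu\rho(x)^2/(p+s)$. On the problem of Theorem 3, this simultaneous method therefore converges linearly from every starting point.

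Our main result shows that Theorem 2 is sharp.

**Theorem 4.** *There is $c_0>0$ with the following property. Let $p$ and $s$ be arbitrary. Let $\omega_k$ be moduli with $\omega_k(r)\ge L_0r$, at most one of them infinite. Let $\varphi$ be nondecreasing with $0<\varphi(r)\le c_0r$ for $r>0$. Then there are a problem in $L^2(\mathbb R)$ and a starting point, satisfying Assumptions 1 and 2 and the error bound (1.3), such that*

$$N(\eta)\ge c\int_{256\eta}^1\frac{r\,dr}{\mathcal E(256\varphi(r))}\qquad\text{for all }0<\eta\le2^{-8}. \tag{4.1}$$

*Moreover, for each $0<\varepsilon\le c_0/8$ there are a problem and a starting point satisfying Assumptions 1 and 2 with $N_{\rm res}(\varepsilon)\ge c/\mathcal E(256\varepsilon)$.*

*Proof. Step 1: the orbit.* For $m\ge0$ put $\varepsilon_m=256\varphi(2^{3-m})$, and let $h^m$ be the sequence given by Lemma 3 for $\varepsilon_m$. Put

$$E_0=\frac{3\log2}{4K},\qquad q_m=\Big\lfloor\frac{E_0\,4^{-m}}{486M\mathcal E(\varepsilon_m)}\Big\rfloor .$$

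We have $2^m\varepsilon_m\le2^{11}c_0$, and $M\mathcal E(\varepsilon_m)\le2\varepsilon_m^2$ by Lemma 2. We can therefore fix $c_0\le\min\{2^{-11},1/\Lambda\}$, depending only on $K$ and $\Lambda$, such that $q_m\ge4K^2$ for all $m$.

Divide the nonnegative integers into consecutive intervals $I_0,I_1,\dots$ with

$$|I_m|=2Mq_m\ge c\,4^{-m}/\mathcal E(\varepsilon_m). \tag{4.2}$$

Let $J_m$ consist of the nonnegative integers within distance $2M$ of $I_m$. The energy of $h^m$ on $J_m$ is at most $162(q_m+2)M\mathcal E(\varepsilon_m)\le E_04^{-m}$.

Restrict $h^m$ to $J_m$, extend it by zero, and rescale it to a sequence $\tilde h^m$ of energy exactly $E_0$. Then $\tilde h^m\ge2^mh^m$ on $J_m$. By periodicity, $(\tilde h^m_l)^2\le E_0/q_m$ for every $l$. Define

$$w_l=\sum_m(\tilde h_l^m)^2,\qquad\theta_t=\Big(\sum_{l\ge t}4^{t-l}w_l\Big)^{1/2}.$$

Each $l$ lies in at most three of the sets $J_m$, so $0<\theta_t^2\le E_0/K^2\le1/K^2$. The identity $\theta_t^2=w_t+\theta_{t+1}^2/4$ shows that $\theta_{t+1}\le2\theta_t$, that $\theta\ge2^mh^m$ on $J_m$, and that

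$$\frac34\sum_{l<t}\theta_l^2=\sum_{l<t}w_l+\frac{\theta_t^2-\theta_0^2}{4}.$$

For $t\in I_m$, the sum on the right lies between $(m-1)E_0$ and $(m+2)E_0$. The last term has absolute value at most $E_0$. In particular $\sum\theta_t=\infty$, so Lemma 5 applies. It gives an admissible sequence with $\|z_0\|=1$ and

$$2^{-m-3}\le\|z_t\|\le2^{-m+2},\qquad t\in I_m. \tag{4.3}$$

*Step 2: the mappings.* Let $X_k=\{z_t:t\in O_k,\ t\ge0\}$, and obtain $W_k$ from Lemma 4 with

$$f_k(x)=\min\Big\{\tfrac12\omega_k\big(\mathrm{dist}(x,X_k)\big),\ \|x\|/\Lambda\Big\}.$$

If $\omega_k$ is finite, then subadditivity and $\omega_k(r)\ge2r$ give $|f_k(x)-f_k(y)|\le\frac12\omega_k(\|x-y\|)$. By (2.7) and $\omega_k(r)\ge L_0r$, the mapping $I-W_k$ has modulus $\omega_k$. Thus Assumptions 1 and 2 hold, and $\{z_t\}$ is the orbit of (1.2) from $x_0=z_0$.

*Step 3: the error bound.* Suppose that $x\ne0$ and $\rho(x)<\varphi(\|x\|)$. Since $\rho\ge f_k$ and $c_0\le1/\Lambda$, for every $k$ we have

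$$\mathrm{dist}(x,X_k)\le\omega_k\big(\mathrm{dist}(x,X_k)\big)<2\varphi(\|x\|)\le\|x\|/2 .$$

As $z_t\to0$ in norm, each of these distances is attained, say at $z_{t_k}$ with $t_k\in O_k$. Among the $t_k$, let $t$ be one for which the distance is least, and let $t\in I_m$. Then $\|x\|\le2\|z_t\|\le2^{3-m}$. Put $\delta_k=\omega_k^{-1}(\varepsilon_m)$. By convexity of $\omega_k^{-1}$,

$$\|z_t-z_{t_k}\|\le2\|x-z_{t_k}\|\le2\omega_k^{-1}(\varepsilon_m/128)\le\delta_k/64\quad\text{for all }k. \tag{4.4}$$

Now take the index $k\ne k(t)$ that Lemma 3 provides for $h^m$ and $t$. Let $t'$ be the first point of $O_k$ met in going from $t$ to $t_k$. Then $|t-t'|\le2M$, so the integers between $t$ and $t'$ lie in $J_m$. Hence

$$|\sigma_t-\sigma_{t_k}|\ge2^m|t-t'|_{h^m}\ge2^m\delta_k .$$

Since $2^m\delta_k\le2^m\varepsilon_m\le1$, inequalities (2.8) and (4.3) give $\|z_t-z_{t_k}\|\ge\delta_k/16$. Together with (4.4), this forces $\delta_k=0$ and $z_t=z_{t_k}$. That is impossible, because $t\ne t_k$. So (1.3) holds.

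*Step 4: counting.* Let $2^{-m-1}<\eta\le2^{-m}$ with $m\ge8$. By (4.3), $\|z_t\|>\eta$ on $I_0\cup\dots\cup I_{m-4}$. By (4.2) and monotonicity,

$$N(\eta)\ge c\sum_{l=0}^{m-4}\frac{4^{-l}}{\mathcal E(256\varphi(2^{3-l}))}\ge c\int_{2^{7-m}}^{16}\frac{r\,dr}{\mathcal E(256\varphi(r))},$$

and (4.1) follows.

For the last assertion take $\varphi(r)=\varepsilon\min\{8r,1\}$. Then $\varepsilon_0=256\varepsilon$, and $\rho(z_t)\ge\varepsilon$ on $I_0$ by (4.3). It remains to apply (4.2). □

We now evaluate the bounds in two cases. In the first, the constants may depend on all the data.

**Corollary 1.** *Let $0<a\le1\le b$ and $L\ge1$. Let Assumptions 1 and 2 hold with $\omega_k(r)=L(r+r^a)$ for all but at most one $k$. Let (1.3) hold with $\varphi(r)$ a positive multiple of $\min\{r,1\}^b$. If $a=b=1$, then $\{x_n\}$ converges linearly. If $a<b$, then*

$$\|x_n-x^*\|=O(n^{-\kappa}),\qquad\kappa=\frac{a}{2(b-a)}.$$

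*For all $p$, $s$ and $a<b$, this order is attained by such a problem in $\mathbb R^2$, in which all mappings except two prescribed ones are the identity.*

*Proof.* By Lemma 2, $\mathcal E(\varphi(r)/2)\ge cr^{2b/a}$ for $r\le1$. Theorems 1 and 2 then give the upper bounds.

For the example, renumber the half-steps as in Theorem 3; this changes time by a bounded factor. Put

$$\xi=\sqrt{\frac{\kappa\lambda}{4\Lambda}},\quad R_t=(t+t_0)^{-\kappa},\quad\sigma_t=2\xi\sqrt{t+t_0},\quad z_t=R_t(\cos\sigma_t,\sin\sigma_t).$$

As $t_0\to\infty$, uniformly in $t\ge0$,

$$\|v_t\|\sim\frac{\xi R_t}{\sqrt{t+t_0}}=\xi R_t^{b/a},\qquad\langle v_t,z_t\rangle\ge R_t(R_t-R_{t+1})\sim\frac{4\Lambda}{\lambda}\|v_t\|^2 .$$

Let $t'\ne t$. If $|\sigma_t-\sigma_{t'}|\le1$, then $\|z_t-z_{t'}\|\ge R_t\sin|\sigma_t-\sigma_{t'}|\ge(1-o(1))\|v_t\|$. Otherwise, since $R_t=(\sigma_t/(2\xi))^{-2\kappa}$,

$$\|z_t-z_{t'}\|\ge|R_t-R_{t'}|\ge(1-o(1))\frac{2\kappa R_t}{\sigma_t}\sim\frac{4\Lambda}{\lambda}\|v_t\| .$$

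Thus $\{z_t\}$ is admissible for large $t_0$.

Define $X_1$ and $X_2$ as in Theorem 3, and apply Lemma 4 with $f_l(x)=\min\{\mathrm{dist}(x,X_l)^a,\|x\|/\Lambda\}$. By (2.7), the moduli have the required form for some $L$.

Let $x\ne0$. Either $\mathrm{dist}(x,X_1)\ge\|x\|/2$, or this distance is attained at some $z_t$ with $R_t\ge\|x\|/2$. In the second case

$$\mathrm{dist}(x,X_1)+\mathrm{dist}(x,X_2)\ge\|v_t\|/8\ge c\|x\|^{b/a}.$$

In both cases $\rho(x)\ge c\min\{\|x\|,1\}^b$, as required. □

For $a=1$ and $b>1$, this is the exponent found in [4] for averaged mappings. For $b=1$, the corollary shows that a linear error bound does not ensure linear convergence once two of the mappings are merely Hölder continuous.

In the second case we keep track of $p$ and $s$. We write $\asymp$ for equality up to factors depending only on $\nu,\tau,\gamma,\alpha$.

**Corollary 2.** *Let $\omega_k(r)=L_kr$ with $L_k\ge L_0$, let $\varphi(r)=r/\Gamma$ with $\Gamma\ge1/c_0$, and let $0<\eta\le2^{-9}$. Over all problems and starting points satisfying Assumptions 1 and 2 and (1.3),*

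$$\sup N(\eta)\asymp Q\,\Gamma^2\log(1/\eta),\qquad Q=1/\mathcal E(1).$$

*In particular:*

(i) *If all $L_k$ equal $L$, then $Q\asymp p^2L^2$.*

(ii) *If $L_i=L_j=L\ge\sqrt p\,L_0$ for one pair $i,j$, and all other $L_k$ equal $L_0$, then*

$$Q\asymp\frac{ps\,L^2}{g/d_0+\log(s/g)},\qquad d_0=\mathrm{dist}\big(2(i-j)+1,\,2g\mathbb Z\big).$$

(iii) *Let $p=s$, and let $L_{(1)}\ge\dots\ge L_{(2p)}$ be the constants in decreasing order. The least $Q$ over all numberings of the two families is $\asymp p\max_{l\ge2}lL_{(l)}^2$. Numbering each family by decreasing $L_k$ attains this order.*

*Proof.* Here $\mathcal E(\varepsilon)=\varepsilon^2\mathcal E(1)$, so the first claim follows from Theorems 2 and 4.

(i) Lemma 2 gives $\mathcal E(1)\ge(pL)^{-2}$. For $p\ge2$ we have $\mathcal E(1)\le c_U/p\le2(pL)^{-2}$. For $p=1$ we have $\mathcal E(1)=L^{-2}$.

(ii) Both $c_U$ and $c_T$ are at least $1/(pL_0^2)\ge L^{-2}$. So is every term in (2.3) for a pair other than $i,j$. Hence

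$$\mathcal E(1)=\frac1{ML^2}\sum_{d\in D_{ij}}\frac1{|d|}.$$

The least of the numbers $|d|$ is $d_0$. The $l$-th of the remaining ones lies in $[lg,(l+1)g]$, for $1\le l<s/g$. The sum is therefore of order $1/d_0+g^{-1}\log(s/g)$, and $M=ps/g$.

(iii) Use (2.4), and let $l\ge2$. For any numbering, two of the $l$ indices with the largest constants have sets $O_k$ at distance at least $(l-1)/2\ge l/4$. For the decreasing numbering, all $l$ of these sets meet $[0,2l)$, so their mutual distances are less than $2l$. □

A quadratic dependence on the cycle length, as in (i), is known for cyclic projections onto subspaces [8]. Part (ii) comes from running two cycles of different lengths together. If the two large constants belong to $U_1$ and $T_1$, and $p\ge2$, then $Q\asymp pL^2$ for $s=p$, whereas $Q\asymp p^2L^2/\log p$ for $s=p-1$.
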